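\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\HH}{\mathbb{H}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ov}{\overline}
\newcommand{\un}{\underline}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
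\numberwithin{equation}{section}

\begin{document}

\title{Duality and Relaxation for Robust Utility Maximisation\\ with Continuous Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study robust utility maximisation on the positive half-line with continuous prices. For every tight set of priors, the value attainable with continuous claims and simple strategies is that of a worst law in the closed convex hull, and it is conjugate to a dual problem built from martingale measures. For convex compact sets of semimartingale laws this is the full robust value. Duality therefore needs no ellipticity, time consistency, absence of arbitrage or medial limits.

Without compactness there can be a Lavrentiev gap. In controlled It\^o markets with bounded Lipschitz coefficients, no bounded strategy with left limits does better than these continuous claims. For a constant, compact, uniformly elliptic set of drifts and volatilities, and strictly increasing utilities of sublinear power growth, we compute both this value and the value of strategies that may react freely to current volatility and wealth. They are Merton values for two explicit Sharpe ratios. When the ratios differ, the robust value is discontinuous at zero transaction costs.
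\end{abstract}

\section{Introduction}

This paper concerns the robust utility maximisation problem
\begin{equation}\label{eq:intro}
u(x):=\sup_{H}\inf_{\P\in\cP}\E_\P\big[U\big(x+(H\cdot S)_T\big)\big].
\end{equation}
Here $S$ is a continuous price process, $U$ is a utility function on $(0,\infty)$, wealth must stay nonnegative, and $\cP$ is a possibly nondominated set of priors. We ask for which sets $\cP$ the problem has a dual, and how much of its value can be reached by strategies that an investor could carry out.

For one prior, the duality is due to Kramkov \& Schachermayer \cite{KS}. For nondominated priors in continuous time, Denis \& Kervarec \cite{DK} treated bounded utilities and strategies with a continuity property. Bartl, Kupper \& Neufeld \cite{BKN} showed that duality follows from a bipolar relation on the bounded continuous claims, provided that the priors and the pricing measures both form convex compact sets. They verified this when drift and volatility range over a constant set $\Theta$ that is convex, compact and uniformly elliptic. Criens \& Niemann \cite{CN} extended the verification to convex path-dependent sets with a locally bounded market price of risk. See also \cite{Rob} for saddle points in diffusion markets.

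In \cite{BKN,CN} the bipolar relation comes from dynamic programming, so the priors must be time consistent. Utilities with $U(0)=-\infty$ are handled with medial limits, whose existence cannot be proved in ZFC \cite{Larson}. Compactness of the pricing measures is also restrictive: the equivalent martingale measures of one prior form a compact set only in a complete market \cite[Remark~2.14]{CN}.

Our starting point is a by-product of the proof in \cite{BKN}: under the hypotheses made there, continuous claims already give the full value \cite[Theorem~2.10(iv)]{BKN}. We reverse the order of the argument and study continuous claims first. Let $u_s(x)$ be the robust value of the bounded continuous claims that can be superhedged from $x$ \emph{on every path} with finitely many trades. This class does not depend on $\cP$. We show in Theorem~\ref{thm:main} that for every tight set $\cP$,
\begin{equation}\label{eq:intro-main}
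u_s(x)=\min_{\P\in\ov\cP}u^\P(x)=\inf_{y>0}\big[v(y)+xy\big].
\end{equation}
Here $\ov\cP$ is the closed convex hull of $\cP$, and $u^\P$ is the classical value whenever $\P$ is a semimartingale law. The dual problem $v$ runs over measures that are locally dominated by martingale laws, and its minimum is attained. If $\cP$ is a convex compact set of semimartingale laws, then $u=u_s$, with no further condition on the market (Corollary~\ref{co:main}).

If $\cP$ is not closed, the hull in \eqref{eq:intro-main} matters. This is the situation when the set of drifts and volatilities is not convex, since rapid switching produces its convex hull in the limit. One might expect the loss to come only from the continuity of the claims, because volatility can be read off the path and the investor can react to it. Theorem~\ref{thm:left} shows that the loss is much harder to avoid. In every controlled It\^o market with bounded Lipschitz coefficients, \emph{no bounded strategy whose paths have left limits guarantees more than $u_s$}. The strategy may depend on the path in any measurable way and may react instantly.

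For a constant compact elliptic set $\Theta$, and strictly increasing utilities of sublinear power growth, we compute the loss (Theorem~\ref{thm:two}). The unrestricted value is the Merton value for the least Sharpe ratio $\ov\theta$ obtained by convexifying $\Theta$ in the drift alone. Continuous claims give the Merton value for the least Sharpe ratio $\un\theta$ on $\conv\Theta$. So do strategies with left limits, bounded or not, and so does the limit of vanishing transaction costs. For a known Sharpe ratio $\theta$ and a volatility in $[s_1,s_2]$,
\begin{equation}\label{eq:kant}
\ov\theta=\theta,\qquad \un\theta=\frac{2\sqrt{s_1s_2}}{s_1+s_2}\,\theta .
\end{equation}
Finally, for convex $\Theta$ and smooth Inada utilities, Theorem~\ref{thm:attain} gives a necessary and sufficient condition for a continuous claim to be optimal.

Several ingredients come from earlier work. Applying a minimax theorem to continuous claims is the method of \cite{DK,BKN}. The approximation in Lemma~\ref{le:classical} is the one behind the lower semicontinuity theorem of Bayraktar, Dolinsky \& Guo \cite{BDG}. The appendix uses the pathwise superhedging technique of \cite{BKPT,BKNpred}. The role of the least Sharpe ratio under convex uncertainty is known \cite{Schied,BP}, and strategies that use the observed volatility appear in \cite{MPZ}. Song \cite{Song} showed that this volatility cannot be approximated by step processes uniformly over the priors. Rapid switching is the classical chattering construction for relaxed controls \cite{EHJ}.

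The new step in Theorems~\ref{thm:left} and~\ref{thm:two} is to let the switching speed depend on the strategy. The market speeds up whenever the investor reacts. An investor who always reacted would oscillate infinitely often in finite time under one of the priors, and left limits rule this out.

We do not treat jumps, and we do not address the existence of optimal strategies for general $\cP$. When $\cP$ is not closed, we compute the unrestricted value only for constant $\Theta$.

Section~\ref{sec:general} states the results for general priors, and Section~\ref{sec:dv} those under drift and volatility uncertainty. The proofs are in Sections~\ref{sec:proof-general} and~\ref{sec:proof-dv}. The appendix identifies the dual domain.

\section{Main results for general sets of priors}\label{sec:general}

Fix $T>0$ and integers $1\le d\le n$. Let $\Omega$ be the space of continuous paths $\omega\colon[0,T]\to\R^n$ with $\omega_0=0$, endowed with the uniform norm and the raw canonical filtration $\F=(\mathcal F_t)$. The first $d$ coordinates form the price $S$. The others are observed but not traded. We write $\omega^t$ for the path stopped at $t$, and $C_b$ and $C_b^+$ for the bounded continuous functions on $\Omega$ and the nonnegative ones among them.

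A \emph{law} is a Borel probability on $\Omega$, and laws carry the topology of weak convergence. We speak of a martingale law or a semimartingale law if $S$ has that property in $\F$.

\begin{assumption}\label{ass:U}
The function $U\colon\Omega\times(0,\infty)\to\R$ is continuous. It is concave and nondecreasing in the second variable, and $U(\cdot,x)$ is bounded for each $x>0$.
\end{assumption}

This covers every real-valued concave nondecreasing function on $(0,\infty)$, as well as random endowments in $C_b^+$. We put $U(\omega,0):=\lim_{x\downarrow0}U(\omega,x)$ and
\[
V(\omega,y):=\sup_{x>0}\big[U(\omega,x)-xy\big],\qquad y\ge0,
\]
and we usually omit $\omega$. An expectation is $-\infty$ if the negative part is not integrable.

A \emph{simple strategy} is a finite sum of processes $h\mathbf 1_{(\sigma,\tau]}$, where $\sigma\le\tau$ are $\F$-stopping times and $h$ is bounded, $\R^d$-valued and $\mathcal F_\sigma$-measurable. Its integral is defined path by path. Set
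\[
\cC_s(x):=\big\{g\in C_b^+\colon g\le x+(H\cdot S)_T\text{ on }\Omega\text{ for some simple }H\big\}.
\]
Since $(H\cdot S)_t(\omega)=(H\cdot S)_T(\omega^t)$, the wealth of such an $H$ is nonnegative at all times. For a nonempty set $\cP$ of laws and a law $\P$, define
\[
u_s(x):=\sup_{g\in\cC_s(x)}\inf_{\P\in\cP}\E_\P[U(g)],\qquad u^\P(x):=\sup_{g\in\cC_s(x)}\E_\P[U(g)].
\]
Let $\ov\cP$ be the closed convex hull of $\cP$. Let $\cD$ be the set of finite Borel measures $R$ on $\Omega$ such that for each compact $K\subseteq\Omega$ there is a martingale law $\Q$ with $R|_K\le\Q$. The dual function is
\begin{equation}\label{eq:v}
v(y):=\inf_{\P\in\ov\cP}\ \inf_{R\in\cD,\,R\ll\P}\E_\P\big[V\big(y\tfrac{dR}{d\P}\big)\big],\qquad y>0.
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:U} hold and let $\cP$ be a nonempty tight set of laws. Then the following holds, where the value $+\infty$ is allowed.
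\begin{enumerate}[(i)]
\item For all $x>0$ we have $u_s(x)=\min_{\P\in\ov\cP}u^\P(x)$.
\item If $\P$ is a semimartingale law, then $u^\P(x)$ is the classical value, that is, the supremum of $\E_\P[U(x+(H\cdot S)_T)]$ over all predictable $S$-integrable $H$ with $x+H\cdot S\ge0$ $\P$-a.s.
\item The infimum in \eqref{eq:v} is attained, and for all $x,y>0$,
\[
u_s(x)=\inf_{y>0}\big[v(y)+xy\big],\qquad v(y)=\sup_{x>0}\big[u_s(x)-xy\big].
\]
\item If $u_s(x)<\infty$ and $U(\omega,\cdot)$ is unbounded above for every $\omega$, then each minimiser in (i) is absolutely continuous with respect to a local martingale law. In particular, it is a semimartingale law.
\end{enumerate}
\end{theorem}

Now let $\cP$ consist of semimartingale laws. A \emph{strategy} $H$ assigns to each $\P\in\cP$ a predictable $S$-integrable process, subject to the following consistency requirement:
\begin{equation}\label{eq:cons}
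\text{for any countably many priors, these processes have a common $\F$-predictable version.}
\end{equation}
The strategies of \cite{BKN,CN} are of this kind. So are rules that depend on the current value of a stochastic integral, since that integral can be computed under a mixture of the priors in question.

We call $H$ \emph{admissible from $x$} if $X:=x+H\cdot S\ge0$ under every prior. We define $u(x)$ by \eqref{eq:intro}, with the supremum taken over these strategies. A claim $g$ is \emph{superhedged from $x$} if, for one such $H$, we have $g\le X_T$ a.s.\ under every prior. Let $u_c(x)$ be the supremum of $\inf_{\P\in\cP}\E_\P[U(g)]$ over all $g\in C_b^+$ that are superhedged from $x$. By Theorem~\ref{thm:main}(ii),
\[
u_s\le u_c\le u\le\inf_{\P\in\cP}u^\P ,
\]
and item (i) gives the following.

\begin{corollary}\label{co:main}
Let Assumption~\ref{ass:U} hold and let $\cP$ be a nonempty convex compact set of semimartingale laws. Then
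\[
u(x)=u_c(x)=u_s(x)=\min_{\P\in\cP}u^\P(x)\qquad\text{for all }x>0,
\]
and $u$ and $v$ are conjugate.
\end{corollary}

\begin{remark}
The corollary applies to the priors of \cite[Section~3]{BKN} without ellipticity, and to those of \cite{CN} without a market price of risk. Both sets remain convex and compact by \cite[Theorem~2.10]{CN}. It also applies to all their nonempty closed convex subsets, such as those given by finitely many constraints $\E_\P[f_i]\le0$ with $f_i\in C_b$. Such subsets are in general not time consistent. It applies as well to any single continuous semimartingale model, complete or not.
\end{remark}

\begin{remark}
As in \cite{KS}, the dual variables may have mass less than one. If $U$ is bounded above, the infimum in \eqref{eq:v} is unchanged when $R$ runs only over the $\P$-absolutely continuous parts of martingale laws. Indeed, $V$ is then bounded above, so one may replace $R$ by a martingale law that dominates it on a compact set of $\P$-measure close to one.
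\end{remark}

\section{Main results under drift and volatility uncertainty}\label{sec:dv}

We say that a strategy \emph{has left limits} if, under each prior, almost every path has finite left limits on $(0,T]$. This includes left-continuous strategies and strategies of finite variation. In particular, it includes the integrands of pathwise stochastic integration \cite{Kar}.

\subsection{Path-dependent coefficients}

\begin{assumption}\label{ass:coef}
The space $A$ is compact and metric. The maps $b$ and $\sigma$, from $[0,T]\times\Omega\times A$ to $\R^n$ and $\R^{n\times n}$, are bounded and continuous. There is a constant $L$ such that, for $f\in\{b,\sigma\}$,
\[
|f(t,\omega,\alpha)-f(s,\eta,\alpha)|\le L\big(\|\omega^t-\eta^s\|+|t-s|^{1/2}\big).
\]
\end{assumption}

Let $\cP_A$ be the set of laws of the solutions of
\begin{equation}\label{eq:sde}
d\xi_t=b(t,\xi,\alpha_t)\,dt+\sigma(t,\xi,\alpha_t)\,dW_t,\qquad\xi_0=0,
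\end{equation}
where $W$ is a Brownian motion and $\alpha$ is an $A$-valued predictable process on an arbitrary filtered probability space. This set is tight. We assume no convexity or ellipticity of the coefficients.

\begin{theorem}\label{thm:left}
Let Assumptions~\ref{ass:U} and~\ref{ass:coef} hold, and let $\cP=\cP_A$. Then the supremum in \eqref{eq:intro} over the bounded admissible strategies with left limits equals $u_s(x)$. In particular, it is conjugate to $v$.
\end{theorem}

\subsection{Constant uncertainty sets}

In this subsection $n=d$.

\begin{assumption}\label{ass:Theta}
\begin{enumerate}[(a)]
\item $\Theta$ is a nonempty compact set of pairs $(b,c)$, where $b\in\R^d$ and $c$ is a symmetric positive definite matrix.
\item $U\colon(0,\infty)\to\R$ does not depend on $\omega$. It is concave and strictly increasing, and $U(x)\le C(1+x^p)$ for some $C>0$ and $p\in(0,1)$.
\end{enumerate}
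\end{assumption}

Let $\cP=\cP(\Theta)$ be the set of semimartingale laws with absolutely continuous characteristics whose densities $(b^\P,c^\P)$ take values in $\Theta$. This is the model of \cite[Section~3]{BKN}, except that $\Theta$ need not be convex. Put $|b|_c:=(b^\top c^{-1}b)^{1/2}$ and $\Theta^c:=\{b\colon(b,c)\in\Theta\}$, and define
\[
\un\theta:=\min\big\{|b|_c\colon(b,c)\in\conv\Theta\big\},\qquad
\ov\theta:=\min\big\{|b|_c\colon b\in\conv\Theta^c\big\}.
\]
Both minima run over compact sets of pairs $(b,c)$, by Carath\'eodory's theorem, and $\un\theta\le\ov\theta$.

For $a\ge0$ let $Z_a:=\exp(-\sqrt a\,N-a/2)$, where $N$ is standard normal. The Merton value for a Sharpe ratio $\theta$ is $m(\theta^2T,x)$, where
\[
m(a,x):=\inf_{y>0}\big(\E[V(yZ_a)]+xy\big).
\]

Let $u_\ell(x)$ be the supremum in \eqref{eq:intro} over all admissible strategies with left limits. For $\kappa>0$, let $u^\kappa(x)$ be the robust value under proportional transaction costs. That is, $H$ has finite variation, and the wealth $x+H\cdot S-\kappa\operatorname{Var}(H)$ must stay nonnegative.

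\begin{theorem}\label{thm:two}
Let Assumption~\ref{ass:Theta} hold and let $x>0$.
\begin{enumerate}[(i)]
\item We have $u(x)=m(\ov\theta^2T,x)$. There is an optimal strategy whose holdings are a Borel function of time, current volatility and current wealth.
\item We have $u_s(x)=u_c(x)=u_\ell(x)=\lim_{\kappa\downarrow0}u^\kappa(x)=m(\un\theta^2T,x)$.
\item The values in (i) and (ii) agree if and only if $\un\theta=\ov\theta$.
\end{enumerate}
\end{theorem}

\begin{remark}
The optimal strategy in (i) uses the investor's own wealth, which is a stochastic integral computed under the prevailing prior. If medial limits exist, this integral has a version that does not depend on the prior \cite{Nutz}. Under that axiom, the strategy is also admissible in the narrower sense of \cite{BKN}, and (i) gives the value defined there.
\end{remark}

\begin{example}
Let $d=1$ and $\Theta=\{(\theta s,s^2)\colon s_1\le s\le s_2\}$, where $\theta>0$ and $0<s_1<s_2$. Clearly $\ov\theta=\theta$. The points of $\conv\Theta$ are $(\theta\E[s],\E[s^2])$ for random $s\in[s_1,s_2]$. We have $\E[s^2]\le(s_1+s_2)\E[s]-s_1s_2$, with equality if $s$ takes only the two extreme values. Minimising over $\E[s]$ gives \eqref{eq:kant}.

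For logarithmic utility, $m(a,x)=\log x+a/2$. With volatility between $10\%$ and $40\%$, any positive transaction cost therefore removes at least $36\%$ of the guaranteed expected log-return.

Here $\cP(\Theta)$ is convex, because the drift is a function of the pathwise volatility. So Corollary~\ref{co:main} fails for convex tight sets that are not closed.
\end{example}

For convex $\Theta$ the two values agree, and it remains to decide whether a continuous claim attains them. Fix $(b_*,c_*)\in\Theta$ with $|b_*|_{c_*}=\un\theta$, and put
\[
\lambda:=c_*^{-1}b_*,\qquad\Delta(c):=\lambda^\top(c_*-c)\lambda .
\]

\begin{theorem}\label{thm:attain}
Let Assumption~\ref{ass:Theta} hold, with $\Theta$ convex and $\un\theta>0$. Let $U$ be of class $C^3$, with $U''<0$, $U'(0)=\infty$ and $U'(\infty)=0$, and let $r:=-U'/U''$. The following are equivalent.
\begin{enumerate}[(a)]
\item Some continuous $g\colon\Omega\to[0,\infty)$ is superhedged from $x$ and satisfies $\inf_{\P\in\cP}\E_\P[U(g)]=u(x)$.
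\item For all $z>0$ and $(b,c)\in\Theta$,
\[
0\le r'(z)\Delta(c)\le\Delta(c)+2\lambda^\top(b-b_*).
\]
\end{enumerate}
\end{theorem}

For one asset with a known nonzero drift and a nontrivial interval of volatilities, (b) reads $0\le r'\le1$. Among the power and logarithmic utilities, this selects those with relative risk aversion at least one.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof-general}

We use the minimax theorem in the following form \cite[Theorem~4.2]{Sion}. Let $K$ be a compact convex subset of a Hausdorff topological vector space, and let $G$ be convex. Let $F\colon K\times G\to\R$ be convex and lower semicontinuous in the first variable and concave in the second. Then $\sup_G\min_KF=\min_K\sup_GF$.

The functions $u_s$ and $u^\P$ are nondecreasing and concave, and they never equal $-\infty$. Each of them is therefore either finite and continuous on $(0,\infty)$, or identically $+\infty$.

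Call a strategy \emph{elementary} if it is a finite sum of processes $f(\omega^s)\mathbf 1_{(s,t]}$, with $s<t$ deterministic and $f\colon\Omega\to\R^d$ bounded and continuous. For such $H$, the map $(t,\omega)\mapsto(H\cdot S)_t(\omega)$ is continuous.

\begin{lemma}\label{le:stop}
Let $H$ be elementary, let $x>0$, and put $X:=x+H\cdot S$. Then
\[
G_k(X):=\min\big\{k,\ X_T^+,\ k\,(\min\nolimits_tX_t)^+\big\}
\]
belongs to $\cC_s(x)$ for every $k\ge1$. As $k\to\infty$, it increases to $X_T\mathbf 1_{\{\min_tX_t>0\}}$.
\end{lemma}

\begin{proof}
The function $G_k(X)$ is bounded and continuous. Since $X$ has continuous paths, the first time it reaches zero is an $\F$-stopping time. Stopping $H$ at that time gives a simple strategy with terminal wealth $X_T\mathbf 1_{\{\min_tX_t>0\}}\ge G_k(X)$. The convergence is clear.
\end{proof}

\begin{lemma}\label{le:classical}
Item (ii) of Theorem~\ref{thm:main} holds.
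\end{lemma}

\begin{proof}
Clearly $u^\P(x)$ is at most the classical value. Conversely, let $X=x+H\cdot S\ge0$.

Consider the integrands whose integrals are limits, uniformly in time and in probability, of elementary integrals. They form a vector space that is closed under bounded pointwise convergence. By the monotone class theorem, it contains all bounded predictable processes. By truncation, it contains all $S$-integrable ones. Hence there are elementary $H^k$ such that $H^k\cdot S\to H\cdot S$ uniformly, almost surely.

Fix $\eps>0$ and put $g_k:=\eps+G_k(x+\eps+H^k\cdot S)\in\cC_s(x+2\eps)$. Then $g_k\ge\eps$ and $g_k\to X_T+2\eps$ a.s. Fatou's lemma gives $\E_\P[U(X_T)]\le u^\P(x+2\eps)$. Now let $\eps\downarrow0$.
\end{proof}

Let $\cG:=\{g\in C_b\colon\inf g>0\}$. For $g\in\cG$ we have $U(g)\in C_b$.

A positive linear functional $\ell$ on $C_b$ is a Radon measure on the Stone--\v Cech compactification $\beta\Omega$. The Polish space $\Omega$ is a Borel subset of $\beta\Omega$, so each law $\P$ is also a Radon measure there. We write $\ell^a$ for the $\P$-absolutely continuous part of $\ell$, which is a measure on $\Omega$. The next formula is classical; compare \cite{Rock}.

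\begin{lemma}\label{le:conj}
For $y>0$ we have $\sup_{g\in\cG}\big(\E_\P[U(g)]-y\ell(g)\big)=\E_\P\big[V\big(y\tfrac{d\ell^a}{d\P}\big)\big]$.
\end{lemma}

\begin{proof}
Put $Z:=d\ell^a/d\P$. The inequality ``$\le$'' follows from $\ell(g)\ge\E_\P[Zg]$.

For the converse, let $V_k(z):=\max_{1/k\le x\le k}[U(x)-xz]$. Choose a Borel function $g\colon\beta\Omega\to[1/k,k]$ that equals $1/k$ on a $\P$-null set carrying $\ell-\ell^a$ and attains $V_k(yZ)$ $\P$-a.s. It is the $(\P+\ell)$-a.e.\ limit of continuous functions with values in $[1/k,k]$. The supremum is thus at least $\E_\P[V_k(yZ)]-y\ell(1)/k$. Since $V_k(yZ)$ increases to $V(yZ)$ and $V_1(yZ)$ is integrable, monotone convergence completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Item (ii) is Lemma~\ref{le:classical}.

(i) For $g\in\cC_s(x)$ and $\delta\in(0,1)$, the claim $(1-\delta)g+\delta x$ lies in $\cC_s(x)\cap\cG$. Its utility is at least $(1-\delta)U(g)+\delta U(x)$. So the suprema defining $u_s$ and $u^\P$ may be restricted to $\cG$.

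The set $\ov\cP$ is tight and closed, hence compact. For $g\in\cG$, the map $\P\mapsto\E_\P[U(g)]$ is affine and continuous, so its infimum over $\cP$ equals its minimum over $\ov\cP$. The minimax theorem on $\ov\cP\times(\cC_s(x)\cap\cG)$ gives (i).

(iii) For $g\in C_b$ put $\pi(g):=\inf\{x>0\colon g^+\in\cC_s(x)\}$. This functional is sublinear, vanishes on nonpositive functions, and satisfies $\pi(g)\le\|g\|_\infty$. The linear functionals $\ell\le\pi$ are therefore positive and form a weak$^*$ compact convex set $\Lambda$. By the Hahn--Banach theorem, $\pi(g)=\max_{\ell\in\Lambda}\ell(g)$. The minimax theorem and Lemma~\ref{le:conj} give
\begin{align*}
\sup_{x>0}\big[u_s(x)-xy\big]
&=\sup_{g\in\cG}\ \min_{(\P,\ell)\in\ov\cP\times\Lambda}\big(\E_\P[U(g)]-y\ell(g)\big)\\
&=\min_{(\P,\ell)\in\ov\cP\times\Lambda}\E_\P\big[V\big(y\tfrac{d\ell^a}{d\P}\big)\big].
\end{align*}
By Proposition~\ref{pr:polar}, a finite measure on $\Omega$ belongs to $\cD$ if and only if it defines an element of $\Lambda$. In particular $\ell^a\in\cD$ for each $\ell\in\Lambda$, since $\ell^a\le\ell$. The last minimum therefore equals $v(y)$, and \eqref{eq:v} is attained. The formula for $u_s$ follows by biconjugation, as $u_s$ is concave and nondecreasing.

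(iv) Let $\P$ be a minimiser. Then $u^\P$ is finite, so its conjugate is finite at some $y>0$. Item (iii) for the set $\{\P\}$ gives $R\in\cD$ with $\E_\P[V(y\,dR/d\P)]<\infty$. Since $V(0)=\infty$, this forces $\P\ll R$.

Choose compact sets $K_j$ with $\P(K_j)\to1$ and martingale laws $\Q_j\ge R|_{K_j}$. Then $\P\ll\Q:=\sum_{j\ge1}2^{-j}\Q_j$. The process $S$, stopped on leaving a ball, is a bounded martingale under every $\Q_j$, hence under $\Q$. Finally, the semimartingale property passes to absolutely continuous laws.
\end{proof}

\section{Proof of Theorems~\ref{thm:left}, \ref{thm:two} and~\ref{thm:attain}}\label{sec:proof-dv}

\subsection{Switching at a speed adapted to the strategy}\label{sub:blocks}

Let Assumption~\ref{ass:coef} hold. Fix $\eps\in(0,1)$ and a strategy $H$ for $\cP_A$ with left limits. It need not be bounded.

Let $F$ be the set of tuples $(\mu^i,\alpha^i)_{i\le k}$ with $\alpha^i\in A$, $\mu^i\ge0$ and $\sum_i\mu^i=1$. Take a filtration $\HH=(\mathcal H_t)$ satisfying the usual conditions, and an $\HH$-Brownian motion $(W^1,\dots,W^k)$ with components in $\R^n$. A \emph{step control} is an $F$-valued process that is constant and $\mathcal H_{t_l}$-measurable on each interval $(t_l,t_{l+1}]$ of a finite deterministic grid. Given a step control, we build a solution $(\hat\xi,\hat\alpha,\hat W)$ of \eqref{eq:sde} on successive blocks $(\tau_j,\tau_{j+1}]$, starting from $\tau_0=0$.

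Suppose that $\tau_j$ is an $\HH$-stopping time, and that the solution has been defined on $[0,\tau_j]$ in an $\mathcal H_{\tau_j}$-measurable way. Continuing it with a constant control and the increments of $W^1$ gives a law in $\cP_A$. So $H$ can be evaluated along $\hat\xi$ on $[0,\tau_j]$. Only countably many laws occur in the construction. By \eqref{eq:cons}, the values of $H$ on $[0,\tau_j]$ are thus a.s.\ unaffected by the later steps.

Let $N_j$ be the number of earlier blocks that are bad, in the sense defined below. Let $t(\tau_j)$ be the first grid point after $\tau_j$, with $t(T):=T$. Put
\begin{equation}\label{eq:delta}
\delta_j:=\min\Big\{t(\tau_j)-\tau_j,\ \frac{\eps\,2^{-N_j}}{1+|H_{\tau_j}|}\Big\},\qquad\tau_{j+1}:=\tau_j+\delta_j .
\end{equation}
Divide the block into consecutive slots of lengths $\mu^i\delta_j$, using the value of the step control on the block. On the $i$th slot, which starts at some time $s$, set $\hat\alpha:=\alpha^i$ and
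\begin{equation}\label{eq:slot}
\hat W_{s+\mu^it}-\hat W_s:=\sqrt{\mu^i}\,\big(W^i_{\tau_j+t}-W^i_{\tau_j}\big),\qquad0\le t\le\delta_j .
\end{equation}
Solve \eqref{eq:sde} on the block, and define
\[
\rho_j:=\inf\{t>\tau_j\colon|H_t-H_{\tau_j}|>\eps\}\wedge\tau_{j+1}.
\]
The block is \emph{bad} if $\rho_j<\tau_{j+1}$. This completes the induction step. After $\tau_\infty:=\lim_j\tau_j$, use a constant control and the increments of $W^1$.

Given $\mathcal H_{\tau_j}$, the slots are deterministic, and \eqref{eq:slot} joins independent rescaled Brownian motions. Hence $\hat W$ is a Brownian motion in the filtration $\hat\HH$ that is generated by $\mathcal H_{\tau_j}$ and the past of $\hat W$ on $[\tau_j,\tau_{j+1})$, and that equals $\HH$ from $\tau_\infty$ on. So the law of $\hat\xi$ belongs to $\cP_A$.

Put $\bar H:=\sum_jH_{\tau_j}\mathbf 1_{(\tau_j,\tau_{j+1}]}$ and $\Gamma:=\bigcup_j(\rho_j,\tau_{j+1}]$. The process $\bar H$ is predictable for both $\HH$ and $\hat\HH$.

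\begin{lemma}\label{le:blocks}
Almost surely $\tau_j=T$ for some $j$. Moreover,
\[
(1+|H_{\tau_j}|)\,\delta_j\le\eps,\qquad
|H-\bar H|\le\eps\ \text{ a.e.\ outside }\Gamma,\qquad
\int_\Gamma(1+|\bar H_t|)\,dt\le2\eps .
\]
\end{lemma}

\begin{proof}
Suppose that $\tau_j<T$ for all $j$. Then $\tau_j$ increases strictly to $\tau_\infty$. Since the law of $\hat\xi$ is a prior, $H$ a.s.\ has a finite left limit at $\tau_\infty$. So the sequence $(H_{\tau_j})$ is bounded, and only finitely many blocks are bad. The second term in \eqref{eq:delta} is then bounded away from zero. The first term can be the minimum only finitely often, because each such block ends at a new grid point. Hence $\sum_j\delta_j=\infty$, which is impossible.

The first two estimates hold by construction. The third holds because $N_j$ takes the values $0,1,2,\dots$ on the successive bad blocks.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:left}}

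Simple strategies are bounded and have left limits, so the supremum is at least $u_s(x)$. Conversely, let $H$ be bounded and admissible from $x$, with left limits, and let $\P^*\in\ov\cP$. By Theorem~\ref{thm:main}(i), it suffices to prove that
\begin{equation}\label{eq:goal}
\inf_{\P\in\cP_A}\E_\P\big[U\big(x+(H\cdot S)_T\big)\big]\le u^{\P^*}(x).
\end{equation}

\emph{Step 1: a relaxed control for $\P^*$.} Take $k=n+n^2+1$. By Carath\'eodory's theorem, the convex hull of $(b,\sigma\sigma^\top)(t,\omega,A)$ is the image of $F$ under $(\mu^i,\alpha^i)_i\mapsto\sum_i\mu^i(b,\sigma\sigma^\top)(t,\omega,\alpha^i)$.

We use \cite[Theorem~2.10]{CN}. It states that the laws whose differential characteristics lie in convex sets, parametrised over a compact space by continuous coefficients of linear growth, form a convex compact set. For the hulls above, this set contains $\cP_A$, hence $\P^*$. By measurable selection, the characteristics of the canonical process $\xi^*$ under $\P^*$ come from a predictable $F$-valued process $(\mu^{*i},\alpha^{*i})_i$.

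Take the product of $(\Omega,\P^*)$ with a Wiener space, and let $\HH$ be the augmented product filtration. By the usual representation of continuous martingales, there is an $\HH$-Brownian motion $(W^1,\dots,W^k)$ with
\begin{equation}\label{eq:relaxed}
d\xi^*_t=\sum_i\mu^{*i}_t\,b(t,\xi^*,\alpha^{*i}_t)\,dt+\sum_i\sqrt{\mu^{*i}_t}\,\sigma(t,\xi^*,\alpha^{*i}_t)\,dW^i_t .
\end{equation}
Approximate this control in measure by step controls $(\mu^i,\alpha^i)_i$, and let $\tilde\xi$ solve \eqref{eq:relaxed} with the step control. By dominated convergence and Gronwall's lemma, the drift and diffusion coefficients of $\tilde\xi$ converge to those of $\xi^*$ in $L^2$ over time and paths. Write $\hat S,\tilde S,S^*$ for the price coordinates of $\hat\xi,\tilde\xi,\xi^*$. Then $\E\|\tilde\xi-\xi^*\|^2$ and $\E\|K\cdot\tilde S-K\cdot S^*\|^2$ can be made arbitrarily small, uniformly over all $\HH$-predictable $K$ with the same bound as $H$.

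\emph{Step 2: comparison with the switched process.} Fix the step control, and construct $\hat\xi$ as in Subsection~\ref{sub:blocks}. Write $\un s:=\tau_j$ for $s\in(\tau_j,\tau_{j+1}]$, and define
\begin{align*}
J_t:={}&\int_0^t\big[b(s,\hat\xi,\hat\alpha_s)-b(\un s,\tilde\xi,\hat\alpha_s)\big]ds
+\int_0^t\big[\sigma(s,\hat\xi,\hat\alpha_s)-\sigma(\un s,\tilde\xi,\hat\alpha_s)\big]d\hat W_s,\\
\tilde J_t:={}&\sum_i\int_0^t\mu^i_s\big[b(s,\tilde\xi,\alpha^i_s)-b(\un s,\tilde\xi,\alpha^i_s)\big]ds
+\sum_i\int_0^t\sqrt{\mu^i_s}\big[\sigma(s,\tilde\xi,\alpha^i_s)-\sigma(\un s,\tilde\xi,\alpha^i_s)\big]dW^i_s .
\end{align*}
These are It\^o processes in $\hat\HH$ and $\HH$, respectively. By \eqref{eq:slot}, the processes $\hat\xi-J$ and $\tilde\xi-\tilde J$ have the same increment over each block. Therefore
\begin{equation}\label{eq:grid}
\hat\xi_{\tau_j}-\tilde\xi_{\tau_j}=J_{\tau_j}-\tilde J_{\tau_j}\qquad\text{for all }j.
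\end{equation}

The blocks have length at most $\eps$ and the coefficients are bounded. So the largest oscillation of $\hat\xi$ or $\tilde\xi$ on a block tends to zero in $L^2$ as $\eps\to0$. Put $f(t):=\E\sup_{s\le t}|\hat\xi_s-\tilde\xi_s|^2$. By \eqref{eq:grid}, Doob's inequality and the Lipschitz condition,
\[
f(t)\le C\int_0^tf(s)\,ds+o(1).
\]
Hence $f(T)\to0$, and the integrands of $J$ and $\tilde J$ tend to zero in $L^2$.

The process $\bar H$ is bounded, constant on the blocks, and predictable in both filtrations. So \eqref{eq:grid} also gives $\E\|\bar H\cdot\hat S-\bar H\cdot\tilde S\|^2\to0$. Finally, Lemma~\ref{le:blocks} gives $\int_0^T|H-\bar H|^2dt\le C\eps$, so $\E\|H\cdot\hat S-\bar H\cdot\hat S\|^2\to0$.

\emph{Step 3: conclusion.} Steps 1 and 2 provide processes $\hat\xi^l$ with laws in $\cP_A$, the wealth processes $X^l\ge0$ of $H$ along them, and bounded $\HH$-predictable step processes $\bar H^l$, such that
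\[
\E\|\hat\xi^l-\xi^*\|^2+\E\|X^l-x-\bar H^l\cdot S^*\|^2\to0\qquad\text{as }l\to\infty.
\]
Fix $\eta>0$. Let $\check X^l$ be the process $x+2\eta+\bar H^l\cdot S^*$, stopped on reaching $\eta$. The probability of stopping tends to zero, so $\check X^l_T-X^l_T-2\eta\to0$ in probability.

Both $X^l_T$ and $\check X^l_T$ are bounded in $L^2$, and $|U(\omega,z)|\le C_\eta(1+z)$ for $z\ge\eta$. By the continuity of $U$,
\[
\E\big[U(\hat\xi^l,X^l_T+2\eta)-U(\xi^*,\check X^l_T)\big]\to0 .
\]
Conditionally on the auxiliary Wiener path, $\check X^l$ is a nonnegative wealth process on $(\Omega,\P^*)$. Theorem~\ref{thm:main}(ii) therefore gives $\E[U(\xi^*,\check X^l_T)]\le u^{\P^*}(x+2\eta)$. Letting $l\to\infty$ and then $\eta\downarrow0$ proves \eqref{eq:goal}.\qed

\subsection{Proof of Theorem~\ref{thm:two}}

From now on Assumption~\ref{ass:Theta} holds. For $z>0$, let $I(z)$ be the smallest maximiser of $U(x)-xz$ over $x\ge0$. The function $I$ is nonincreasing, with $I(0+)=\infty$ and $I(\infty)=0$. The growth bound on $U$ gives
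\[
I(z)\le C(1+z^{-1/(1-p)}),\qquad U(1)-z\le V(z)\le C(1+z^{-p/(1-p)}).
\]
In particular, $\E[V(yZ_a)]$ is finite and continuous in $a\ge0$.

\begin{lemma}\label{le:merton}
\begin{enumerate}[(i)]
\item For $a,x>0$ there is $y>0$ such that $\E[Z_aI(yZ_a)]=x$ and
\[
m(a,x)=\E[U(I(yZ_a))]=\E[V(yZ_a)]+xy.
\]
\item We have $m(0,x)=U(x)$, and $m$ is strictly increasing in $a$.
\item Let $Y=\mathcal E(-\int\vartheta^\top dW)_T$, where $W$ is a Brownian motion and $\int_0^T|\vartheta|^2dt\le a$. Then $\E[U(X)]\le\E[V(yZ_a)]+y\E[XY]$ for all $y>0$ and all random variables $X\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $Z_a$ has a density, $y\mapsto\E[Z_aI(yZ_a)]$ is continuous, with limits $\infty$ and $0$. Choose $y$ so that it equals $x$. The rest follows from $U(I(z))=V(z)+zI(z)\le V(z')+z'I(z)$.

(ii) The first claim is biconjugation. For $a<a'$, the variable $Z_{a'}$ has the law of $Z_a$ times an independent copy of $Z_{a'-a}$. As $V$ is convex and not affine, Jensen's inequality gives $\E[V(yZ_{a'})]>\E[V(yZ_a)]$. Apply this with the $y$ that (i) provides for $a'$.

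(iii) Let $q:=a-\int_0^T|\vartheta|^2dt$, and let $N$ be an independent standard normal variable. Then $Y\exp(-\sqrt q\,N-q/2)$ has the law of $Z_a$. So $\E[V(yY)]\le\E[V(yZ_a)]$ by Jensen's inequality. Now use $U(X)\le V(yY)+yXY$.
\end{proof}

\begin{lemma}\label{le:fund}
Let $\theta,x>0$. There is a smooth function $f$ on $[0,T)\times\R$, strictly increasing in the second variable, with the following property. Let $\P\in\cP(\conv\Theta)$, and let $h$ be predictable with $h^\top c^\P h=1$ and $h^\top b^\P\ge\theta$. Put $B:=h\cdot S$. Then $H_t:=f_z(t,B_t)h_t$ is $S$-integrable, its wealth from $x$ is $X_t=f(t,B_t)\ge0$ for $t<T$, and
\[
\E_\P[U(X_T)]\ge m(\theta^2T,x).
\]
\end{lemma}

\begin{proof}
Take $y$ from Lemma~\ref{le:merton}(i) for $a=\theta^2T$. Put
\[
\varphi(z):=I\big(ye^{-\theta z+\theta^2T/2}\big),\qquad f(t,z):=\E\big[\varphi(z+\sqrt{T-t}\,N)\big].
\]
Then $f(0,0)=x$. Also $f_z>0$, as $\varphi$ is nondecreasing and not constant.

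We have $B=W+\int h^\top b^\P dt$, with a Brownian motion $W$ and a bounded drift. Under an equivalent measure, $B$ is a Brownian motion, and $f(t,B_t)=x+\int_0^tf_z\,dB$ is a square-integrable martingale with terminal value $\varphi(B_T)$. This gives the integrability of $H$, and $X_T=\varphi(B_T)\ge\varphi(W_T+\theta T)$. The last variable has the law of $I(yZ_a)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
We will use the following observation twice. Let $(b,c)=\sum_i\mu^i(b_i,c_i)$ be a convex combination of points of $\Theta$. Divide $[0,T]$ into $l$ equal intervals, and on each of them use $(b_i,c_i)$ for a fraction $\mu^i$ of the time. The resulting Gaussian laws $\P_l$ belong to $\cP(\Theta)$. As $l\to\infty$, they converge to the law $\P^{b,c}$ with constant characteristics $(b,c)$. We call them the \emph{periodic laws} for $(b,c)$.

\emph{Step 1: the lower bound in (i).} We may assume $\ov\theta>0$. Let $\beta(c)$ be the unique minimiser of $|\cdot|_c$ on $\conv\Theta^c$. It is a Borel function of $c$, since its graph is Borel. Put $h(c):=c^{-1}\beta(c)/|\beta(c)|_c$. Then $h(c)^\top ch(c)=1$, and the projection inequality gives
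\[
h(c)^\top b\ge|\beta(c)|_c\ge\ov\theta\qquad\text{for all }b\in\Theta^c .
\]
There is an $\F$-predictable process $\hat c$ that equals $c^\P$ under every prior \cite[Theorem~2.6]{NN}. Apply Lemma~\ref{le:fund} with $\theta=\ov\theta$ and $h_t=h(\hat c_t)$. This gives one strategy that guarantees $m(\ov\theta^2T,x)$ under all priors. Since $f(t,\cdot)$ is injective, $H_t$ is a Borel function of $(t,\hat c_t,X_t)$.

\emph{Step 2: the upper bound in (i).} Choose $c$ and $b\in\conv\Theta^c$ with $|b|_c=\ov\theta$. Let $\P_l$ be periodic laws for $(b,c)$ in which only the drift varies. They are equivalent to $\Q:=\P^{0,c}$, and their densities are bounded in $L^q(\Q)$ for each $q\in(1,\infty)$. As $\P_l\to\P^{b,c}$, the densities converge weakly in each $L^q(\Q)$ to that of $\P^{b,c}$.

Let $H$ be admissible from $x$. By \eqref{eq:cons}, its terminal wealth $X_T$ is the same under all $\P_l$, and $\E_\Q[X_T]\le x$. Hence $U(X_T+\eta)\in L^{1/p}(\Q)$ for $\eta>0$. It follows that
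\[
\inf_{\P\in\cP}\E_\P[U(X_T)]\le\lim_l\E_{\P_l}[U(X_T+\eta)]=\E_{\P^{b,c}}[U(X_T+\eta)]\le m(\ov\theta^2T,x+\eta),
\]
where the last step is Lemma~\ref{le:merton}(iii). Letting $\eta\downarrow0$ proves (i).

\emph{Step 3: the values $u_s$ and $u_c$.} The set $\cP(\conv\Theta)$ is convex and compact \cite[Proposition~5.8]{BKN}, so it contains $\ov\cP$. We claim that each of its elements satisfies $u^\P(x)\ge m(\un\theta^2T,x)$. This is clear if $\un\theta=0$. Otherwise it follows from Lemma~\ref{le:fund} with $h=(c^\P)^{-1}b^\P/|b^\P|_{c^\P}$. Theorem~\ref{thm:main} now gives $u_s(x)\ge m(\un\theta^2T,x)$.

Choose a convex combination $(b_*,c_*)=\sum_i\mu^i(b_i,c_i)$ of points of $\Theta$ with $|b_*|_{c_*}=\un\theta$, and let $\P_l$ be its periodic laws. Their driftless counterparts $\Q_l\sim\P_l$ converge to $\P^{0,c_*}$.

Let $g\in C_b^+$ be superhedged from $x$. Then $\E_{\Q_l}[g]\le x$ for all $l$, so $\E_{\P^{0,c_*}}[g]\le x$. Since $U(g+\eta)\in C_b$, we obtain
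\[
\inf_{\P\in\cP}\E_\P[U(g)]\le\E_{\P^{b_*,c_*}}[U(g+\eta)]\le m(\un\theta^2T,x+\eta).
\]
Thus $u_s(x)=u_c(x)=m(\un\theta^2T,x)$.

\emph{Step 4: the value $u_\ell$.} Clearly $u_\ell\ge u_s$. Let $H$ be admissible from $x$, with left limits, and let $X$ be its wealth.

Run the construction of Subsection~\ref{sub:blocks} with $A=\Theta$, coefficients $b$ and $\sigma=c^{1/2}$, and the constant control $(\mu^i,(b_i,c_i))_i$ from Step 3. The switching times are now determined by the past of $\hat\xi$. So every law in the construction belongs to $\cP(\Theta)$, and Lemma~\ref{le:blocks} remains valid. Let $\P$ be the law of $\hat\xi$, and write $dS=b_t\,dt+\sigma_t\,dW$ under $\P$, with $c_t=\sigma_t^2$. Below, $C$ depends only on $\Theta$ and $T$.

Put $\lambda:=c_*^{-1}b_*$ and $e_t:=b_t-c_t\lambda$. On each block, the time average of $e$ is zero, and that of $\lambda^\top c\lambda$ is $\un\theta^2$. Define
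\[
\vartheta_t:=\sigma_t\lambda+\mathbf 1_\Gamma(t)\,\sigma_t^{-1}e_t,\qquad
\frac{d\Q}{d\P}:=\mathcal E\Big(-\int\vartheta^\top dW\Big)_T .
\]
Since $\Gamma$ has length at most $2\eps$, we have $\int_0^T|\vartheta|^2dt\le\un\theta^2T+C\eps$.

Under $\Q$, the drift of $S$ is $\mathbf 1_{\Gamma^c}e$. So the finite variation part of $X$ is
\[
D_t=\int_0^t\bar H^\top e\,ds-\int_0^t\mathbf 1_\Gamma\bar H^\top e\,ds+\int_0^t\mathbf 1_{\Gamma^c}(H-\bar H)^\top e\,ds .
\]
The first integral vanishes at every $\tau_j$. The three estimates of Lemma~\ref{le:blocks} therefore give $|D_t|\le C\eps$ for all $t$. So $X-D$ is a $\Q$-local martingale bounded from below, and $\E_\Q[X_T]\le x+C\eps$. By Lemma~\ref{le:merton}(iii),
\[
\E_\P[U(X_T)]\le\E\big[V(yZ_{\un\theta^2T+C\eps})\big]+y(x+C\eps)\qquad\text{for all }y>0.
\]
Let $\eps\downarrow0$ and minimise over $y$. This gives $u_\ell(x)\le m(\un\theta^2T,x)$.

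\emph{Step 5: transaction costs.} Paths of finite variation have left limits, so $u^\kappa\le u_\ell$. The variation of a simple strategy is bounded by a constant. Hence $\liminf_{\kappa\downarrow0}u^\kappa(x)\ge u_s(x')$ for all $x'<x$. Since $u_s$ is continuous, this completes the proof of (ii).

Item (iii) follows from Lemma~\ref{le:merton}(ii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:attain}}

Write $\theta:=\un\theta=\ov\theta$ and $M:=\lambda^\top S$. Let $\P_*:=\P^{b_*,c_*}$ and $\Q_*:=\P^{0,c_*}$. Then $Z:=d\Q_*/d\P_*=\exp(-M_T+\theta^2T/2)$. Take $y$ from Lemma~\ref{le:merton}(i) for $a=\theta^2T$, and put
\[
\phi(z):=I\big(ye^{-z+\theta^2T/2}\big),\qquad\psi:=U\circ\phi .
\]
Both functions are of class $C^2$ and grow at most exponentially, and $\phi$ maps $\R$ onto $(0,\infty)$. Differentiation gives
\[
\phi'=r(\phi)>0,\qquad\phi''=r'(\phi)\phi',\qquad\psi''=(r'(\phi)-1)\psi' .
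\]
Condition (b) is therefore equivalent to
\begin{equation}\label{eq:ineq}
\Delta(c)\phi''\ge0\quad\text{and}\quad\lambda^\top(b-b_*)\psi'-\tfrac12\Delta(c)\psi''\ge0\quad\text{on }\R,\text{ for all }(b,c)\in\Theta .
\end{equation}

\emph{(a) implies (b).} Since $\P_*\in\cP$, we have $\E_{\Q_*}[g]\le x$ and $\E_{\P_*}[U(g)]\ge m(\theta^2T,x)$. So equality holds a.s.\ in $U(g)\le V(yZ)+yZg$. Hence $g=\phi(M_T)$ $\P_*$-a.s., and $\E_{\Q_*}[g]=x$. As $\P_*$ has full support and $g$ is continuous, $g=\phi(M_T)$ on all of $\Omega$.

Suppose that \eqref{eq:ineq} fails for some $(b,c)$. Then one of its two inequalities fails throughout a nondegenerate compact interval $O$. Let $\P\in\cP$ have characteristics $(b,c)$ after time $T-\delta$ on the event $\{M_{T-\delta}\in O\}$, and $(b_*,c_*)$ otherwise. Let $\Q\sim\P$ be its driftless counterpart.

By Taylor's formula, uniformly in $z\in O$ as $\delta\downarrow0$,
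\begin{align*}
\E_\Q[g\mid M_{T-\delta}=z]-\E_{\Q_*}[g\mid M_{T-\delta}=z]
&=-\tfrac\delta2\Delta(c)\phi''(z)+o(\delta),\\
\E_\P[U(g)\mid M_{T-\delta}=z]-\E_{\P_*}[U(g)\mid M_{T-\delta}=z]
&=\delta\big(\lambda^\top(b-b_*)\psi'-\tfrac12\Delta(c)\psi''\big)(z)+o(\delta).
\end{align*}
For small $\delta$ we get $\E_\Q[g]>x$ or $\E_\P[U(g)]<u(x)$. Either one contradicts (a).

\emph{(b) implies (a).} We use the comparison argument of \cite{EJS}. Let $g:=\phi(M_T)$, and put
\[
\Phi(t,z):=\E\big[\phi(z+\theta\sqrt{T-t}\,N)\big],\qquad
\Psi(t,z):=\E\big[\psi(z+\theta^2(T-t)+\theta\sqrt{T-t}\,N)\big].
\]
The inequalities \eqref{eq:ineq} are linear with constant coefficients, so they pass to $\Phi(t,\cdot)$ and $\Psi(t,\cdot)$. Under each $\P\in\cP$, It\^o's formula gives
\[
0\le\Phi(t,M_t)=x+\int_0^t\Phi_z\,dM-\frac12\int_0^t\Delta(c^\P)\Phi_{zz}\,ds\le x+\int_0^t\Phi_z\,dM .
\]
So $g$ is superhedged from $x$.

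Likewise, $\Psi(t,M_t)$ has the nonnegative drift $\lambda^\top(b^\P-b_*)\Psi_z-\frac12\Delta(c^\P)\Psi_{zz}$. Its absolute value is dominated by $C\exp(C\sup_t|M_t|)$, which is integrable. Hence it is a submartingale, and
\[
\E_\P[U(g)]\ge\Psi(0,0)=m(\theta^2T,x)=u(x),
\]
with equality for $\P=\P_*$.\qed

\appendix
\section{Appendix: The polar of the continuous claims}

\begin{proposition}\label{pr:polar}
A finite Borel measure $R$ on $\Omega$ belongs to $\cD$ if and only if $\int g\,dR\le1$ for all $g\in\cC_s(1)$.
\end{proposition}

\begin{proof}
Let $R\in\cD$ and $g\in\cC_s(1)$. Simple integrals have mean zero under martingale laws. So $\int_Kg\,dR\le1$ for every compact $K$, and inner regularity gives $\int g\,dR\le1$.

Conversely, assume the inequality for all $g\in\cC_s(1)$, and let $K$ be compact and nonempty. The set
\[
K':=\{\omega^t\colon\omega\in K,\ t\in[0,T]\}
\]
is compact, is stable under stopping, and contains the zero path. Let $\cM$ be the set of martingale laws carried by $K'$. A law on $K'$ belongs to $\cM$ if and only if all elementary integrals have mean zero. So $\cM$ is nonempty, convex and compact.

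Suppose that no element of $\cM$ dominates $R|_K$. The signed measures on $K'$ that are dominated by some element of $\cM$ form a weak$^*$ closed convex set. Separating $R|_K$ from it and rescaling, we find a continuous $g\ge0$ on $K'$ with
\[
\max_{\Q\in\cM}\E_\Q[g]<1<\int_Kg\,dR .
\]
Apply the minimax theorem to the laws on $K'$ and the vector space of elementary strategies. It gives
\[
\inf_{H\text{ elementary}}\ \max_{K'}\big(g-(H\cdot S)_T\big)=\max_{\Q\in\cM}\E_\Q[g]<1 .
\]
So there is an elementary $H$ such that $X:=1+H\cdot S$ satisfies $X_T>g\ge0$ on $K'$. For $\omega\in K$, we then have $X_t(\omega)=X_T(\omega^t)>0$ for all $t$. By Lemma~\ref{le:stop} and monotone convergence,
\[
\int_Kg\,dR\le\lim_{k\to\infty}\int G_k(X)\,dR\le1 .
\]
This is a contradiction.
\end{proof}

\end{document}
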